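# NEAR-OPTIMAL COMMUNICATION ON EVERY NETWORK FOR THE EIGENVECTOR STEP OF HIGH-DIMENSIONAL LOW-RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection-free algorithms for distributed low-rank regression spend their communication on one task. Each of $N$ agents holds a symmetric $d\times d$ matrix of spectral norm at most one, and all need a unit vector whose Rayleigh quotient for the average matrix is within $\epsilon$ of the maximum. This paper determines the communication cost of that task on every connected network $G$, up to logarithmic factors, when $d\ge \mathrm{poly}(N/\epsilon)$. The cost is $d\,(N+\Phi(G)/\sqrt\epsilon)$ bits, where $\Phi(G)$ is an explicit graph parameter between $N^{3/4}$ and $2N$. The upper bound is attained by an asynchronous algorithm that uses the known topology, sends one vector per message and needs no spectral gap. The lower bound holds for all randomized asynchronous protocols, with arbitrary messages and unlimited local computation. As an application, we obtain an asynchronous, gap-free Frank-Wolfe algorithm for smooth convex and non-convex losses.

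***Index Terms*—** distributed optimization, communication complexity, asynchronous algorithms, low-rank regression, power method

## 1. INTRODUCTION

Each iteration of the Frank-Wolfe (FW) algorithm for trace-norm constrained regression computes a top eigenvector of the negative gradient [1, 2]. Wai, Scaglione, Lafond and Moulines [3] observed that a network can run this algorithm by exchanging vectors only. All the communication in their fast DeFW algorithm takes place inside a decentralized power method. Their analysis assumes synchronous rounds and a spectral gap, and they named a gap-free accelerated version and an asynchronous version as future work.

Behind both problems lies a basic question: how much communication does the eigenvector step need on a given network? The natural candidate is the Lanczos method on a spanning tree. It involves all $N$ agents in each of about $\epsilon^{-1/2}$ iterations, and so sends about $N/\sqrt\epsilon$ vectors.

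We show that, for $d\ge\mathrm{poly}(N/\epsilon)$ and up to logarithmic factors, the answer is the equivalent of
$$N+\Phi(G)/\sqrt\epsilon\quad\text{vectors},\qquad \Phi(G):=\max\ \ell\, n^{5/4}p^{1/2}. \tag{1}$$
The maximum is over all families of $n\ge2$ nonempty sets of agents that are pairwise at distance at least $\ell\ge1$ and each contain at least $pN$ agents.

Thus Lanczos is nearly optimal on a path. On a square grid it loses a factor of about $N^{1/4}$ once $\epsilon\le N^{-1/2}$, and the grid is as good as the complete graph. The lower bound counts bits and does not assume that messages are matrix-vector products.

*Notations* — We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal S^d$ for the symmetric $d\times d$ matrices, and $\lambda_i(X)$ for the $i$th largest eigenvalue. Projectors are orthogonal. The *mass* of a set of agents is its size divided by $N$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\tilde{\mathcal O}$ hides polylogarithmic factors.

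### 1.1. Related Works

Distributed power methods are studied in [3, 4, 5], and an accelerated decentralized version in [6]. These methods involve every agent in every iteration. Asynchronous eigenspace computation by incremental aggregation is studied in [7].

Shift-and-invert with variance reduction needs $\tilde{\mathcal O}(N+N^{3/4}/\sqrt\epsilon)$ local products [8, 9]. This already gives our upper bound on the number of vectors when the diameter is polylogarithmic, and we borrow its outer loop. To handle every graph, we combine ball carving [10], multilevel sampling [11], recursive preconditioning [12] and the scaled Newton iteration [13].

Eigenvector lower bounds are known for matrix-vector queries [14, 15]. For related optimization problems, the exponent $3/4$ appears in oracle lower bounds [16, 17], and [18, 19] bound the number of communication rounds. The optimal communication for PCA with Frobenius-norm error is studied in [20]. None of these results gives the joint dependence on accuracy and topology in (1). Our lower bound reveals pointers one at a time, as in [21], and averages over cuts, as in [22].

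## 2. LOW RANK REGRESSION OVER AN ASYNCHRONOUS NETWORK

Let $G$ be a connected undirected graph on $N\ge2$ agents, with diameter $D$. Following [1, 3], we write trace-norm constrained regression as
$$\min_{\theta\in\mathcal S^d}\ F(\theta):=N^{-1}\textstyle\sum_{i}f_i(\theta)\quad\text{s.t.}\quad \theta\succeq0,\ \mathrm{Tr}(\theta)=R, \tag{2}$$
where only agent $i$ knows $f_i$. After scaling, an FW step is an eigenvector problem with the following input.

**H1** *Agent $i$ holds $M_i\in\mathcal S^d$ with $\|M_i\|\le1$.*

Put $M=N^{-1}\sum_iM_i$. An *$\epsilon$-solution* is a unit vector $v$ with $v^\top Mv\ge\lambda_1(M)-\epsilon$.

Protocols are event driven. The agents know $G$ and share a random string, but have no clock. An agent acts at the start and whenever it receives a message. It may then perform any computation and send bit strings to its neighbors. Messages are delivered in an arbitrary order. Each is charged its length plus a header of $\lceil\log_2N\rceil$ bits, and the *cost* of a protocol is the worst-case total charge.

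For any family in (1), the nodes at distance less than $\ell/2$ from the $n$ sets form disjoint regions, each with at least $\ell/2$ nodes. Hence $n\ell\le2N$. Also $np\le1$, and the $N$ singletons form a family. Writing $\Phi=\Phi(G)$, we obtain
$$N^{3/4}\le\Phi\le\max\ \ell n^{3/4}\le(2N)^{3/4}D^{1/4}. \tag{3}$$

We use three standard facts.

**(F1)** Let $X\succeq0$ have top eigenvector $e$, let $x_0$ be a unit vector and let $x_q=X^qx_0/\|X^qx_0\|$. Log-convexity of $k\mapsto x_0^\top X^kx_0$ gives $x_q^\top Xx_q\ge\lambda_1(X)|\langle x_0,e\rangle|^{1/q}$. For uniform $x_0\in\mathbb R^d$, $\Pr(|\langle x_0,e\rangle|\le t)\le t\sqrt d$.

**(F2)** [23] Let $X_i\in\mathcal S^d$ be independent and centered, with $\|X_i\|\le a$ and $\sum_i\mathbb E\|X_i\|^2\le V$. Then $\|\sum_iX_i\|\le C(\sqrt{Vt}+at)$ with probability at least $1-2de^{-t}$.

**(F3)** [24] Let $O$ be Haar distributed on $SO(m)$, $m\ge3$, and let $f$ be 1-Lipschitz in the Frobenius norm. Then $\Pr(f(O)\ge\mathbb Ef(O)+t)\le e^{-cmt^2}$.

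## 3. MAIN RESULTS

Fix $0<\epsilon\le1/10$ and $0<\delta\le1/2$, and put $\Lambda=\log(Nd/(\epsilon\delta))$.

**Theorem 1** *Under H1, for every connected $G$ and every $d$, Algorithm 1 sends $\tilde{\mathcal O}(N+\Phi/\sqrt\epsilon)$ messages. Each carries at most one vector and has $\mathcal O(d\Lambda^2)$ bits. With probability at least $1-\delta$, all agents output the same $\epsilon$-solution.*

**Theorem 2** *Let $G$ be connected and $d\ge(N/\epsilon)^C$. Suppose that, on every input satisfying H1 and for every delivery order, each agent outputs an $\epsilon$-solution with probability at least $1/2$. Then the protocol has cost at least $c\,d\,(N+\Phi/\sqrt\epsilon)$.*

### 3.1. Multilevel Inverse Power Method

Suppose a tree contains a root $o$ and the support of a weight vector $w$. The root can compute $\sum_iw_iM_ix$ by a depth-first traversal, which sends $x$ down each edge and a partial sum back. Only one message is in transit at a time, so no synchronization is needed. The next lemma shows that coarse approximations of $M$ live on small trees.

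**Lemma 1** *There is a root $o$, depending only on $G$, with the following property. For each $h\in(0,1]$, one can draw weights $w$, independently of the data, such that:*

- *$o$ and the support of $w$ lie in a tree with $\mathcal O(\Lambda^4\Phi/\sqrt h)$ edges;*
- *under H1, $\|\sum_iw_iM_i-M\|\le h$ with probability at least $1-e^{-5\Lambda}$.*

*Proof:* *Clusters.* For each integer $\ell$, we partition the agents into clusters of diameter at most $2\ell\log_2N$, measured in $G$. We use at most $\chi=1+\log_2N$ colors, and clusters of one color are at distance at least $\ell$. For $\ell=1$, take singletons.

For $\ell>1$, build one color as follows. Mark all uncolored nodes as available. Pick an available node, and let $a_k$ count the available nodes within distance $k\ell$ of it. The least $k$ with $a_{k+1}\le2a_k$ is at most $\log_2N$. Make the $a_k$ nodes a cluster, make all $a_{k+1}$ nodes unavailable, and repeat. Each color covers at least half of the uncolored nodes.

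*The root.* At scale $\ell=\lceil3\Phi\rceil$, some cluster $U$ has mass at least $1/8$. Otherwise, the clusters of the first color could be merged into two sets of mass at least $1/8$, contradicting (1). Choose $o\in U$.

Put $\eta=h/(C\Lambda^2)$. If $\Phi/\sqrt\eta\ge N$, take $w_i=1/N$ and a spanning tree. Otherwise, let $\mu$ be the mass of the nodes at distance at least $3\Phi/\sqrt\eta$ from $U$. By (1), $\min\{\mu,1/8\}\le\eta/9$, so $\mu\le\eta$. Give these nodes weight zero, which causes an error of at most $\eta$.

*Sampling.* For each power of two $\ell\le\Phi/\sqrt\eta$, set
$$n_\ell=\Phi/(\ell\sqrt\eta)\ge1,\qquad p_\ell=\eta/\sqrt{n_\ell}.$$
Then $\ell n_\ell^{5/4}p_\ell^{1/2}=\Phi$. Hence at most $n_\ell$ sets of mass at least $p_\ell$ can be pairwise at distance at least $\ell$.

Call a cluster of scale $\ell$ *light* if its mass is below $p_\ell$. Each color has at most $n_\ell$ clusters that are not light. Its light clusters have total mass at most $3n_\ell p_\ell$, as one sees by merging them greedily into sets of mass in $[p_\ell,2p_\ell)$.

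For each remaining node $i$, let $\omega_i$ be the largest $p_\ell$ for which $i$ lies in a light cluster of scale $\ell$. If there is none, let $\omega_i=1/N$. Independently, set $w_i=\omega_i$ with probability $1/(N\omega_i)$, and $w_i=0$ otherwise.

These weights have mean $1/N$. Those that are random are at most $\eta$, and their variances sum to at most $\sum_\ell3\chi n_\ell p_\ell^2=\mathcal O(\eta^2\log^2N)$. Now (F2) gives the error bound.

*The tree.* The expected number of clusters of scale $\ell$ that meet the support is at most $\chi n_\ell+3\chi n_\ell$. Choose a representative from the support in each. Join it by a shortest path to the representative of its cluster of scale $2\ell$. At the last scale, join it to $o$, which is at distance $\mathcal O(\Phi\log N/\sqrt\eta)$.

The expected total length is $\mathcal O(\Phi\log^3N/\sqrt\eta)$. Redraw $w$ until the length is at most twice this bound. This at most doubles the failure probability. **Q.E.D.**

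We next invert a shift of $-M$ while using the accurate approximations rarely. A recursion that lost a constant factor per level would be too costly. We therefore keep the condition number at a logarithmic value $\kappa$, where each level loses only a factor $1+\mathcal O(1/\kappa)$. Set
$$\kappa=12+\lceil\log_2(1/\epsilon)\rceil,\qquad \rho=\tfrac14(1-1/\kappa)^{-6}\in(\tfrac14,\tfrac12),\qquad h_j=\rho^j .$$
Let $J\le\kappa$ be the least integer with $h_J\le\epsilon$. For $1\le j\le J$, let $M^{(j)}$ be the weighted sum from Lemma 1 with accuracy $h_j/\kappa$. For a shift $\sigma$, put
$$B(h)=(\sigma+h)I-M,\qquad B_j=(\sigma+h_j)I-M^{(j)}.$$
With $a=\rho(1-1/\kappa)/\kappa$ and $b=1+1/\kappa$, define
$$Z_0=I/3,\qquad Z_{j+1}=\frac{4(1-1/\kappa)}{(a+b)^2}\,Z_j\big((a+b)I-B_{j+1}Z_j\big). \tag{4}$$
These symmetric matrices are never formed. The root applies them to vectors recursively.

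**Proposition 1** *Suppose that $\lambda_1(M)\le\sigma\le1$ and $\|M^{(j)}-M\|\le h_j/\kappa$ for all $j$. Then the eigenvalues of $Z_JB(h_J)$ lie in $[1/\kappa,1]$. A product with $Z_J$ takes $\tilde{\mathcal O}(\Phi/\sqrt\epsilon)$ messages.*

*Proof:* We prove the spectral claim for each $j$ by induction. It holds for $j=0$, since $I\preceq B(1)\preceq3I$. We have
$$\rho B(h_j)\preceq B(h_{j+1})\preceq B(h_j),$$
$$(1-1/\kappa)B(h_{j+1})\preceq B_{j+1}\preceq(1+1/\kappa)B(h_{j+1}).$$
So the eigenvalues of $Z_jB_{j+1}$ lie in $[a,b]$. The map $t\mapsto4t(a+b-t)/(a+b)^2$ sends this interval into $[4ab/(a+b)^2,1]$. The eigenvalues of $Z_{j+1}B(h_{j+1})$ are therefore at most $1$ and at least
$$\frac{1-1/\kappa}{1+1/\kappa}\cdot\frac{4ab}{(a+b)^2}\ \ge\ \frac{4\rho}{\kappa}\cdot\frac{(1-1/\kappa)^2}{(1+1/\kappa)^4}\ \ge\ \frac1\kappa .$$

A product with $Z_J$ uses $2^{J-j}$ products with $B_j$, each taking $\tilde{\mathcal O}(\Phi/\sqrt{h_j})$ messages. Finally,
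$$2^{J-j}/\sqrt{h_j}=(4\rho)^{(J-j)/2}/\sqrt{h_J}=\mathcal O(1/\sqrt\epsilon),$$
because $(4\rho)^\kappa\le C$ and $h_J\ge\epsilon/4$. **Q.E.D.**

Write $B=B(h_J)$. A product with $B$ takes $\mathcal O(N)$ messages. Define the symmetric matrix
$$\hat Z=\textstyle\sum_{k=0}^{3\kappa-1}(I-Z_JB)^kZ_J .$$
Since $\hat ZB=I-(I-Z_JB)^{3\kappa}$, Proposition 1 gives $0.95B^{-1}\preceq\hat Z\preceq B^{-1}$.

---

**Algorithm 1** Multilevel Inverse Power Method (driven by the root).

1. Draw the weights defining $M^{(1)},\dots,M^{(J)}$. Set $\sigma\leftarrow1$ and $q\leftarrow\lceil C\Lambda\rceil$.
2. **Repeat** $J+2$ times:
   - Draw a uniform unit vector $x_0$ and set $v\leftarrow\hat Z^{q+1}x_0/\|\hat Z^{q+1}x_0\|$.
   - Compute $\mu\leftarrow v^\top Bv$, rounded upward.
   - Set $\sigma\leftarrow\min\{\sigma,\ \sigma+h_J-3\mu/4\}$.
3. **Return**: broadcast the last $v$ along a spanning tree.

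---

*Proof of Theorem 1:* Suppose a stage starts with $\sigma\ge\lambda_1(M)$. Let $\beta=\sigma+h_J-\lambda_1(M)$ be the least eigenvalue of $B$. By (F1), except with probability $e^{-5\Lambda}$, the unit vector $x\propto\hat Z^qx_0$ satisfies $x^\top\hat Zx\ge0.9\lambda_1(\hat Z)$. Since $B\preceq\hat Z^{-1}$,
$$v^\top Bv\le\frac{x^\top\hat Zx}{x^\top\hat Z^2x}\le\frac1{x^\top\hat Zx}\le1.2\,\beta .$$
This leaves room for rounding, so $\beta\le v^\top Bv\le\mu\le4\beta/3$. The new shift then satisfies $0\le\sigma-\lambda_1(M)\le\beta/4$.

After $J+1$ stages, $\sigma-\lambda_1(M)\le2\cdot4^{-J-1}+h_J/3\le h_J$. In the last stage,
$$\lambda_1(M)-v^\top Mv=v^\top Bv-\beta\le\beta/3\le\epsilon .$$
A union bound gives the success probability, and Proposition 1 gives the message count.

It remains to bound the precision. We have $\|Z_j\|,\|\hat Z\|\le4/\epsilon$ and $\|B_j\|,\|B\|\le4$. Each level of (4), each step in evaluating the sum $\hat Z$, and each power step therefore multiplies the accumulated absolute error by at most $C/\epsilon$. There are $\mathcal O(\Lambda)$ of each, so the total amplification is $e^{\mathcal O(\Lambda^2)}$.

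All intermediate vectors have norm $e^{\mathcal O(\Lambda^2)}$, and $\|\hat Z^{q+1}x_0\|\ge e^{-\mathcal O(\Lambda)}$. Hence $\mathcal O(\Lambda^2)$ bits per coordinate suffice. On the failure event, coordinates are truncated to this length. **Q.E.D.**

### 3.2. A Hard Instance

We first consider $n\ge2$ parties who write on a common blackboard. The bits already written determine who writes next. We repeatedly use the *rectangle property*: independent inputs remain independent given any prefix of the transcript.

Party $j$ holds an independent Haar orthogonal $m\times m$ matrix $O_j$. View $\mathbb R^{2m}$ as two blocks of dimension $m$, and fix a unit vector $u$ in the first block. For an integer $K\ge2$, put $g=1-1/K$ and
$$A_j=\begin{pmatrix}0&O_j\\O_j^\top&0\end{pmatrix},\qquad H=\frac{\sum_jA_j}{\sqrt{n-1}}+s\,uu^\top,\qquad s=\frac1g-\frac g{n-1}\in(0,2]. \tag{5}$$
Note that $A_j^2=I$.

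**Proposition 2** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$ and $m\ge(nK)^C$. Suppose a deterministic protocol writes at most $cnmK$ bits, after which one party outputs a unit vector $y$. Then*
$$\Pr\big(y^\top Hy\ge\lambda_1(H)-1/(100K^2)\big)\le1/4 .$$

The proof occupies this subsection and the next. We show that the top eigenvector is spread over about $K$ levels of pointers, and that advancing one level costs about $nm$ bits.

Below, $\nu$ denotes a quantity at most $(nK)^Cm^{-c}$, with constants independent of the level and of time. The assumption on $m$ makes $\nu$ smaller than any fixed power of $1/(nK)$. We write $X\approx Y$ when $\mathbb E\|X-Y\|\le\nu$. All our vectors are bounded by a polynomial in $nK$, so $\approx$ is preserved by inner products and by sums of polynomially many terms.

Start with $\mathcal V_0=\mathrm{span}(u)$ and $\zeta_{0,j}=u$. For $0\le k\le K^2$, let the *pointer* $\xi_{k+1,j}$ be the normalized component of $A_j\zeta_{k,j}$ orthogonal to $\mathcal V_k$. Then set
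$$\mathcal V_{k+1}=\mathcal V_k+\mathrm{span}_j(\xi_{k+1,j}),\qquad \zeta_{k+1,j}=\frac{1}{\sqrt{n-1}}\sum_{j'\ne j}\xi_{k+1,j'}.$$
Successive levels lie in alternate blocks. Let $\mathcal H_k$ be generated by the answers $A_j\zeta_{k',j}$ for all $j$ and all $k'<k$. By Haar invariance, given $\mathcal H_k$, the $O_j$ are independent and are Haar conditioned on the values revealed so far.

**Lemma 2** *For $0\le k\le K^2$:*

*(a) Given $\mathcal H_k$, the $\xi_{k+1,j}$ are independent and uniform on the unit sphere of a subspace of dimension at least $m/2$.*

*(b) $A_j\zeta_{k,j}\approx\xi_{k+1,j}$, and hence $A_j\xi_{k+1,j}\approx\zeta_{k,j}$.*

*Proof:* The case $k=0$ is immediate. For $k\ge1$, let $\mathcal D$ be the span of $\zeta_{k',j}$ and $A_j\zeta_{k',j}$ over $k'<k$. It is invariant under $A_j$ and lies in $\mathcal V_{k-1}+\mathrm{span}(\xi_{k,j})$.

Write $\zeta_{k,j}=\zeta'+\zeta''$ with $\zeta'\in\mathcal D$ and $\zeta''\perp\mathcal D$. By (a) at the previous level, $\zeta''\ne0$ almost surely, $\|\zeta_{k,j}\|\approx1$, and $\|\zeta'\|\le|\langle\zeta_{k,j},\xi_{k,j}\rangle|\approx0$.

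Now $A_j\zeta_{k,j}=A_j\zeta'+\|\zeta''\|e$, where $A_j\zeta'\in\mathcal V_k$. Given $\mathcal H_k$, the vector $e$ is a uniform unit vector of the opposite block orthogonal to $\mathcal D$. The pointer $\xi_{k+1,j}$ is its normalized projection on $\mathcal V_k^\perp$, which proves (a). Since $\dim\mathcal V_k\le1+nk$, we have $e\approx\xi_{k+1,j}$, which proves (b). **Q.E.D.**

The limit in the next lemma is known from strong asymptotic freeness [25]. We include a short proof with a polynomial rate.

**Lemma 3** *With probability at least $1-\nu$, $\|\sum_jA_j\|\le2\sqrt{n-1}\,(1+\nu)$.*

*Proof:* Let $O=\sum_jO_j$. Run $q=\lceil m^{1/8}\rceil$ power steps on $O^\top O$ from a uniform start, obtaining a unit vector $x$, and compute $y=Ox/\|Ox\|$. By (F1), $\|O\|\le(1+\nu)y^\top Ox$ with probability at least $1-\nu$.

Perform each product by querying every $O_j$ or $O_j^\top$ on the normalized unexplored component of the vector, if it is nonzero. For each $j$, this gives pairs $(a,b)$ with $O_ja=b$, where the $a$'s are orthonormal and so are the $b$'s.

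One vector of each pair is the answer to a query. Given the past, it is uniform on the sphere of a subspace of dimension at least $m/2$. There are at most $n(2q+1)$ answers in all. Viewed in $\mathbb R^{2m}$, they thus have a Gram matrix of norm at most $1+\nu$, with probability at least $1-\nu$.

Since $x$ has been explored, $y^\top O_jx=\sum_{(a,b)}\langle y,b\rangle\langle x,a\rangle$. The squares of all these coefficients sum to at most $2$. Let $s_j$ be the part of this sum that belongs to answers. Then $y^\top O_jx\le\sqrt{s_j(2-s_j)}$, and $\bar s:=\sum_js_j\le2(1+\nu)$. By Cauchy-Schwarz,
$$y^\top Ox\le\sqrt{\bar s(2n-\bar s)}\le2\sqrt{(1+\nu)(n-1)}.$$
**Q.E.D.**

Put $v_k=n^{-1/2}\sum_j\xi_{k,j}$ and $\gamma=\sqrt{n/(n-1)}$. The vectors $u,v_1,v_2,\dots$ are orthogonal, and $\|v_k\|\approx1$. For every $j$, we have $\sqrt n\,v_k=\xi_{k,j}+\sqrt{n-1}\,\zeta_{k,j}$. Lemma 2(b) therefore gives
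$$Hu\approx su+\gamma v_1,\qquad Hv_1\approx\gamma u+v_2,\qquad Hv_k\approx v_{k-1}+v_{k+1}\quad(k\ge2).$$
Define
$$x^\star=u/\gamma+\textstyle\sum_{k=1}^{K^2}g^kv_k,\qquad z=g+1/g\ge2+K^{-2}.$$

With probability at least $1-\nu$, we have $\|x^\star\|^2\ge K/3$ and $\|Hx^\star-zx^\star\|\le3e^{-K}+\nu$. Lemma 3 and interlacing also give $\lambda_2(H)\le2+K^{-2}/2$.

For large $K_0$, it follows that $\lambda_1(H)-\lambda_2(H)\ge0.4K^{-2}$, and that $x^\star$ makes an angle of at most $0.01$ with the top eigenvector. On this event, all unit vectors $y,y'$ with $\|y-y'\|\le0.01$ satisfy
$$y^\top Hy\ge\lambda_1(H)-\frac1{100K^2}\quad\Longrightarrow\quad|\langle y',x^\star\rangle|\ge\frac{\sqrt K}4 . \tag{6}$$

### 3.3. Lower Bound for Arbitrary Protocols

The next lemma is the key step. Suppose a party cannot predict a vector $r$ at some time. Then it must later write about $m$ bits to convey a constant fraction of its answer to $r$, whatever it wrote before.

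**Lemma 4** *Let $m\ge C$. Let $O$ be Haar orthogonal on $\mathbb R^m$, possibly conditioned on its restriction to a fixed subspace $E$, and let $W$ be independent of $O$. The holders of $O$ and $W$ run a deterministic protocol with at most $Qm$ bits. Let $Y$ and $Y'$ be its transcripts at an earlier and a later fixed time, and let $b$ count the bits written in between by the holder of $O$. Suppose that:*

- *$\mathcal E=\mathcal E(Y)\supseteq E$ is a subspace of dimension at most $m/2$;*
- *$r=r(Y',W)$ is orthogonal to $\mathcal E$, with $\|r\|\le1$ and $\mathbb E[rr^\top\mid Y,O]\preceq\tau I$;*
- *$P$ is a projector of rank at most $3\sqrt m$, determined by $Y'$, $W$ and the restriction $O|_{\mathcal E}$.*

*Then, for an absolute constant $C_1\ge1$,*
$$\mathbb E\|POr\|^2\le\frac{C_1}m\,\mathbb E\big[b\|r\|^2\big]+C(Q+1)m^{-1/16}+C\tau m^{1/4}.$$

*Proof:* Let $q=\lceil m^{1/16}\rceil$. For each value $y$ of $Y$, draw $W_y^1,\dots,W_y^q$ from the law of $W$ given $Y=y$, independently of each other and of everything else. For each $l$, continue the protocol from $Y$ on the input $(O,W_Y^l)$, obtaining $r_l,P_l,b_l$. By the rectangle property, these runs are independent copies of the actual run given $(Y,O)$.

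*A uniform bound.* Fix all the $W_y^l$. Consider a choice of a value $y$, a set $I\subseteq\{1,\dots,q\}$ and, for each $l\in I$, a string of some length $b_l$ written by the holder of $O$. This choice determines the $r_l$ for $l\in I$. It also determines the $P_l$ as functions of $O|_{\mathcal E(y)}$. Call it *admissible* if these $r_l$ are nonzero and the vectors $\hat r_l=r_l/\|r_l\|$ have a Gram matrix of norm at most $2$.

Fix an admissible choice. We do not condition on $Y=y$. Given $O|_{\mathcal E(y)}$, the restriction of $O$ to $\mathcal E(y)^\perp$ is a Haar isometry in dimension at least $m/2$. The function
$$f=\Big(\sum_{l\in I}\|P_lO\hat r_l\|^2\Big)^{1/2}$$
is $\sqrt2$-Lipschitz in this isometry, and $\mathbb Ef^2\le6q/\sqrt m\le1$. It depends on the isometry only through a proper subspace, so the sign of the determinant is irrelevant and (F3) applies. Thus
$$\sum_{l\in I}\|P_lO\hat r_l\|^2\le C\Big(Q+1+\sum_{l\in I}\frac{b_l}m\Big) \tag{7}$$
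fails with probability at most $4^{-(Q+1)m-\sum_{l\in I}b_l}$.

There are at most $2^{Qm+1}$ values of $y$. The sum of $4^{-\sum_{l\in I}b_l}$ over all sets and strings is $3^q$. So (7) holds for all admissible choices at once, except with probability $2^{-m}$.

*The actual runs.* For $l\ne l'$, conditional independence gives $\mathbb E\langle r_l,r_{l'}\rangle^2\le\tau$. Hence $\sum_{l\ne l'}\langle r_l,r_{l'}\rangle^2\le q^{-2}$, except with probability $q^4\tau$. In that case, $I_t=\{l:\|r_l\|^2>t\}$ gives an admissible choice for every $t\ge1/q$.

Integrate (7) for $I_t$ over $t\in[1/q,1]$, and bound its left side by $q$ for $t<1/q$. This yields
$$\sum_{l=1}^q\|P_lOr_l\|^2\le C(Q+1)+\frac Cm\sum_{l=1}^qb_l\|r_l\|^2 .$$
Divide by $q$ and take expectations. The exceptional events contribute at most $2^{-m}+q^4\tau$. **Q.E.D.**

Return to the protocol of Proposition 2. Let the output party append $\mathcal O(m)$ bits that specify a unit vector $y'$ within $0.01$ of $y$. Pad the transcript and divide it into $T$ windows of $\lfloor(n-1)m/(2C_1)\rfloor$ bits. By choosing $c$ small and $K_0$ large, we can make $T/K$ smaller than any prescribed constant.

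Let $\Pi_t$ denote the first $t$ windows, let $\mathcal F_{t,k}$ be generated by $\Pi_t$ and $\mathcal H_{k-1}$, and put $L=\lfloor\sqrt m\rfloor$. We measure what is known about level $k$ by
$$e_{t,k}=\sup_P\ \frac1n\sum_j\mathbb E\|P\xi_{k,j}\|^2 .$$
The supremum is over $\mathcal F_{t,k}$-measurable projectors of rank at most $2L$ in the block of level $k$.

**Lemma 5** *For $1\le t\le T$ and $1\le k<K^2$,*
$$e_{t,k+1}\le\tfrac12(e_{t-1,k}+e_{t,k})+\nu .$$

*Proof:* Write $\xi_j=\xi_{k,j}$, $\zeta_j=\zeta_{k,j}$, $\mathcal F^-=\mathcal F_{t-1,k}$ and $\mathcal F^+=\mathcal F_{t,k}$. Given either field, the $O_j$ are independent and $\xi_j$ is a function of $O_j$.

Let $\mathcal U^\pm$ be the span of the top $L$ eigenvectors of $\sum_j\mathbb E[\xi_j\xi_j^\top\mid\mathcal F^\pm]$, a matrix of trace $n$. Let $P^-$ project on $\mathcal U^-$, let $P^+$ project on $\mathcal U^-+\mathcal U^+$, and put $\Delta=P^+-P^-$. Then
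$$\sum_j\mathbb E\big[(I-P^\pm)\xi_j\xi_j^\top(I-P^\pm)\mid\mathcal F^\pm\big]\preceq(n/L)I . \tag{8}$$

*The known parts are nearly orthogonal.* For $j\ne j'$,
$$\langle P^\pm\xi_j,P^\pm\xi_{j'}\rangle=\langle\xi_j,\xi_{j'}\rangle-\langle(I-P^\pm)\xi_j,\xi_{j'}\rangle\approx0 . \tag{9}$$
The first term is handled by Lemma 2(a), and the second by (8) and conditional independence. By subtraction, (9) also holds for $\Delta$. Hence, for $X\in\{P^-,\Delta\}$,
$$\|X\zeta_j\|^2\approx\frac1{n-1}\sum_{j'\ne j}\|X\xi_{j'}\|^2 . \tag{10}$$

*Party $j$ cannot predict the other parts.* The vector $\zeta_j$ is independent of $O_j$ given $\mathcal F^\pm$, and $\zeta_j\zeta_j^\top\preceq\sum_{j'}\xi_{j'}\xi_{j'}^\top$. By (8), the second moment of $(I-P^\pm)\zeta_j$ given $(\mathcal F^\pm,O_j)$ is at most $(n/L)I$. The difference of these two vectors is $\Delta\zeta_j$. Its second moment given $(\mathcal F^-,O_j)$ is therefore at most $(4n/L)I$.

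*Two applications of Lemma 4.* Let $P$ be any projector allowed in $e_{t,k+1}$. Fix $j$, and condition on $\mathcal H_{k-1}$ and $A_j\zeta_{k-1,j}$. Let $O$ be the restriction of $A_j$ to the block of level $k$. It is Haar conditioned on its values on a subspace $E$ of dimension at most $k$. Let $W=(O_{j'})_{j'\ne j}$, which is independent of $O$. Under this conditioning, $P$, $P^+$ and $\zeta_j$ are functions of $(\Pi_t,W)$, and $P^-$ is a function of $\Pi_{t-1}$.

First take $Y=Y'=\Pi_t$ and $\mathcal E=E$, so that $b=0$. Let $\sqrt n\,r$ be the component of $(I-P^+)\zeta_j$ orthogonal to $\mathcal E$. The removed component has mean squared norm at most $kn/L$. Lemma 4 gives
$$PA_j(I-P^+)\zeta_j\approx0 . \tag{11}$$

Next take $Y=\Pi_{t-1}$, $Y'=\Pi_t$ and $\mathcal E=E+\mathcal U^-$. Let $\sqrt n\,r$ be the component of $\Delta\zeta_j$ orthogonal to $\mathcal E$. Since $\Delta\zeta_j\perp\mathcal U^-$, the removed component has mean squared norm at most $4kn/L$. Let $\tilde P$ project on $\mathrm{range}(P)+A_j\mathcal U^-$, and let $b_j$ count the bits of party $j$ in window $t$. Lemma 4 gives
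$$\mathbb E\|\tilde PA_j\Delta\zeta_j\|^2\le(C_1/m)\,\mathbb E\big[b_j\|\Delta\zeta_j\|^2\big]+\nu . \tag{12}$$

*Conclusion.* The vector $A_jP^-\zeta_j$ is fixed by $\tilde P$ and is orthogonal to $A_j\Delta\zeta_j$. Hence
$$\|PA_jP^+\zeta_j\|^2\le\|\tilde PA_jP^+\zeta_j\|^2=\|P^-\zeta_j\|^2+\|\tilde PA_j\Delta\zeta_j\|^2 .$$
Combine this with Lemma 2(b), (11) and (12), and sum over $j$. Using (10) and $\sum_jb_j\le(n-1)m/(2C_1)$, we get
$$\sum_j\mathbb E\|P\xi_{k+1,j}\|^2\le\sum_j\mathbb E\Big[\|P^-\xi_j\|^2+\tfrac12\|\Delta\xi_j\|^2\Big]+\nu .$$
The bracket equals $\frac12(\|P^-\xi_j\|^2+\|P^+\xi_j\|^2)$, and both projectors have rank at most $2L$. **Q.E.D.**

*Proof of Proposition 2:* We have $e_{t,1}\le1$, and Lemma 2(a) gives $e_{0,k}\le4L/m$. The errors in Lemma 5 accumulate additively, so induction on $k$ gives
$$e_{t,k}\le2^t(3/4)^{k-1}+k\nu .$$

For $t=T$, let $P$ project on the span of $\mathcal U^+$ and the component of $y'$ in the block of level $k$. This projector is $\mathcal F_{T,k}$-measurable and satisfies (8), hence also (9). Therefore
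$$\mathbb E\langle y',v_k\rangle^2\le\mathbb E\|Pv_k\|^2\le e_{T,k}+\nu .$$

Use this bound for $k>3T$, and bound the contribution of the remaining part of $x^\star$ by its norm. This gives
$$\mathbb E|\langle y',x^\star\rangle|\le\sqrt{3T+1}+\sum_{k>3T}\big(2^T(3/4)^{k-1}\big)^{1/2}+\nu\le\sqrt{3T+1}+9 .$$
By (6) and Markov's inequality, the success probability is at most $4(\sqrt{3T+1}+9)/\sqrt K+\nu\le1/4$. **Q.E.D.**

*Proof of Theorem 2:* *The term $Nd$.* Give $\lceil N/2\rceil$ agents the matrix $vv^\top$, where $v$ is a uniform unit vector, and give the others zero. An $\epsilon$-solution $y$ has $\langle y,v\rangle^2\ge4/5$. For fixed $y$, this has probability at most $e^{-cd}$.

For fixed coins, an agent with zero input whose incoming messages are charged at most $b$ bits has at most $2^{\mathcal O(b)}$ possible outputs. Each such agent must therefore receive $\Omega(d)$ bits in expectation.

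*The term $\Phi d/\sqrt\epsilon$.* Take a family $V_1,\dots,V_n$ attaining (1), and shrink its sets to have exactly $pN$ nodes each. Put $m=\lfloor d/2\rfloor$ and
$$K=\Big\lfloor\big(p\sqrt{n-1}/(200\epsilon)\big)^{1/2}\Big\rfloor .$$
If $K<K_0$, then $\Phi/\sqrt\epsilon\le C\ell n\le CN$, and we are done.

Otherwise, give each agent of $V_j$ the matrix
$$\tfrac12\Big(A_j+\frac{s\sqrt{n-1}}n\,uu^\top\Big),$$
and give all other agents zero. Pad by a zero coordinate if $d$ is odd. Then H1 holds and $M=\frac12p\sqrt{n-1}\,H$. An $\epsilon$-solution thus meets the accuracy in Proposition 2.

Fix the depth-first delivery order. The initial messages are taken in order of sender, and each message is processed with all its consequences before the next one.

For each integer $0\le i<\ell/2$, the balls of radius $i$ around the sets $V_j$ are disjoint. Over all $i$ and $j$, an edge lies in at most two of their boundaries. So, if the cost is $\mathcal B$, then for some radius the messages crossing the boundaries have expected charge at most $4\mathcal B/\ell$.

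Let party $j$ simulate the $j$th ball, and let party 1 also simulate the agents outside the balls. The parties write each message that passes between them on the blackboard, together with its edge. They also write a mark when they finish processing such a message, or the initial messages of an agent. This determines who writes next. The transcript length is at most a constant times the crossing charge, plus $\mathcal O(N)$.

Abort when the crossing charge would exceed $40\mathcal B/\ell$. The party simulating agent 1 still succeeds with probability at least $0.4$, and we may fix the coins so that this remains true. Proposition 2 gives $C(\mathcal B/\ell+N)\ge cnmK$. Since $m$ is much larger than $N$,
$$\mathcal B\ge c\,\ell nmK\ge c\,d\,\Phi/\sqrt\epsilon .$$
**Q.E.D.**

### 3.4. Asynchronous Frank-Wolfe Algorithm

Suppose that, on the feasible set $\mathcal C$ of (2), $F$ is $S$-smooth in the Frobenius norm and $\|\nabla f_i\|\le\Gamma$ for all $i$. Fix $0<\alpha\le\Gamma R/100$ and a common starting point $\theta_1\in\mathcal C$.

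At iteration $t$, the agents run Algorithm 1 with $M_i=-\nabla f_i(\theta_t)/\Gamma$ and $\epsilon=\alpha/(2\Gamma R)$. On receiving its output $v_t$, each agent sets
$$\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_tR\,v_tv_t^\top .$$

**Corollary 1** *Under these assumptions, each iteration sends $\tilde{\mathcal O}(N+\Phi\sqrt{\Gamma R/\alpha})$ vectors. With probability at least $1-\delta$:*

- *(Convex loss) If $F$ is convex and $\gamma_t=2/(t+1)$, then $F(\theta_{T+1})-\min_{\mathcal C}F\le\alpha$ for $T=1+\lceil8SR^2/\alpha\rceil$.*
- *(Non-convex loss) If $\gamma_t=\gamma:=\min\{1,\alpha/(4SR^2)\}$ and $T=\lceil8\Gamma R/(\gamma\alpha)\rceil$, then the gaps $g_t=\max_{\theta\in\mathcal C}\langle\nabla F(\theta_t),\theta_t-\theta\rangle$ satisfy $T^{-1}\sum_{t\le T}g_t\le\alpha$.*

*Conversely, let $d\ge(N\Gamma R/\alpha)^C$. Even for linear losses, a protocol that gives each agent a feasible point within $\alpha$ of the optimal value, with probability $2/3$, has cost $\Omega\big(d(N+\Phi\sqrt{\Gamma R/\alpha})\big)$.*

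*Proof:* Apply Theorem 1 with failure probability $\delta/T$. The squared diameter of $\mathcal C$ is at most $2R^2$, so
$$F(\theta_{t+1})\le F(\theta_t)-\gamma_t(g_t-\alpha/2)+SR^2\gamma_t^2 .$$
In the convex case, $g_t\ge F(\theta_t)-\min_{\mathcal C}F$. Induction then gives $F(\theta_{T+1})-\min_{\mathcal C}F\le\alpha/2+4SR^2/(T+1)$. In the non-convex case, sum over $t$ and use that $F$ varies by at most $2\Gamma R$ on $\mathcal C$.

For the converse, take $f_i(\theta)=-\Gamma\langle M_i,\theta\rangle$. Each agent samples an eigenvector of its output with probability proportional to the eigenvalue. By Markov's inequality, this is a $10\alpha/(\Gamma R)$-solution with probability at least $\frac23\cdot\frac9{10}>\frac12$. Now apply Theorem 2. **Q.E.D.**

## 4. EXAMPLES & CONCLUSIONS

| Network | $\Phi(G)$ |
|---|---|
| Complete graph | $\Theta(N^{3/4})$ |
| Square grid | $\Theta(N^{3/4})$ |
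| $\sqrt N$ paths of length $\sqrt N$ joined at one end | $\Theta(N^{7/8})$ |
| Path | $\Theta(N)$ |

**Table 1.** The graph parameter for four networks.

The upper bounds in Table 1 follow from (3). For the grid, we also use $n\ell^2=\mathcal O(N)$. The lower bounds in the last two rows come from the outer halves of the paths and from the two outer thirds of the path, respectively. The middle two networks have the same order of size, diameter and number of edges, so these quantities do not determine the cost.

To conclude, for $d\ge\mathrm{poly}(N/\epsilon)$, the eigenvector step costs $d(N+\Phi(G)/\sqrt\epsilon)$ bits on every known connected network, up to logarithmic factors. The result concerns total communication; we make no claim about latency or privacy. For the full convex problem (2), the upper and lower bounds of Corollary 1 still differ by the number of FW iterations, and closing that gap remains open.
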